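\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\R{\mathrm{R}}
\def\NR{\mathrm{NR}}
\def\SR{\mathrm{SR}}
\def\CY{\mathrm{CY}}
\def\SL{\mathrm{SL}}
\def\sep{\mathrm{sep}}

\title{Uniqueness of Intermediate Hierarchical Clustering Methods Computed by Dioid Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely many hierarchical clustering methods for asymmetric networks satisfy the axioms of value and transformation. We show that none of them is singled out even by its output on all networks up to a fixed size, and that uniqueness is restored when methods must be computable in the min-max dioid algebra. Consider dioid matrix algorithms of any length, with arbitrary nondecreasing entrywise operations. Among the methods they compute, reciprocal clustering is the only one that satisfies the axiom of value and keeps two clusters apart in one four-node pattern. The method that clusters along loops of at most $L$ links is likewise determined by a cycle and an explicit pattern with $2(L-1)^2+2$ nodes, a size that is optimal up to a constant factor. Every semi-reciprocal method is determined by two finite patterns, even among algorithms that handle arrays with any fixed number of indices, and here exponential size is necessary. In each case the largest error on the tests equals the largest error on networks of all sizes. Finally, a scale preserving dioid method is determined by networks of bounded size if and only if it is represented by finitely many motifs.
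\end{abstract}

\section{Introduction}

An axiomatic theory of clustering is most useful when it ends in a uniqueness theorem, because the choice of an algorithm then reduces to a choice of requirements. For finite metric spaces, such a theorem is available: three natural axioms force single linkage \cite{CM10}.

For asymmetric networks the picture is different. Carlsson, M\'emoli, Ribeiro, and Segarra \cite{CMRS18} call a method \emph{admissible} if it satisfies an axiom of value, which fixes the output on two-node networks, and an axiom of transformation, which makes the output monotone. They prove that admissible methods lie between \emph{reciprocal} and \emph{nonreciprocal} clustering. In \cite{CMRS16} they construct three intermediate families, namely grafting, convex combinations, and semi-reciprocal clustering, and compute all of them by matrix operations in the min-max dioid algebra \cite{GM08}. Semi-reciprocal clustering gives the most convincing results on their data, and they close by asking for properties that narrow the admissible class. Later work describes large classes of methods through generating motifs \cite{CMS21,MP20}. These classes are still infinite, and no semi-reciprocal method is singled out within them.

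The obvious remedy is to extend the axiom of value from two-node networks to larger ones. In Section~\ref{sec_no} we show that this fails for every admissible method and every bound on the size. The thesis of this paper is that the algorithms of \cite{CMRS16} supply the missing requirement. In Section~\ref{sec_alg} we define dioid algorithms of order $k$, where order three contains the matrix algorithms. Computability by such algorithms is equivalent to a local form of the axiom of transformation.

In Section~\ref{sec_unique} we prove that, under this requirement, a finite axiom of value does give uniqueness. For matrix algorithms, a cycle and an explicit \emph{double ring} determine the method that clusters along loops of bounded length (Section~\ref{sec_cyclic}). For reciprocal clustering the double ring has four nodes. At every order, finitely many patterns determine each semi-reciprocal method and, more generally, each method represented by finitely many motifs (Section~\ref{sec_motif}). Both results are quantitative: an error of at most $\varepsilon$ on the tests implies an error of at most $\varepsilon$ on every network.

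Section~\ref{sec_limits} shows that these results are sharp in two senses. The tests must have quadratic size in the first case and exponential size for semi-reciprocal clustering (Section~\ref{sec_size}). Moreover, no other scale preserving method has tests of bounded size (Section~\ref{sec_char}). Section~\ref{sec_concl} concludes.

Several of our tools come from logic and graph theory. The local axiom is a weighted form of the existential pebble game of Kolaitis and Vardi \cite{KV95}. The test patterns are restricted homomorphism dualities in the sense of H\"aggkvist and Hell \cite{HH93} and of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO08}. The latter work proves that such dualities exist for all graph classes of bounded expansion, so the existence statement behind Theorem~\ref{thm_motif} is an instance of a known phenomenon. We prove it directly, with a single-exponential bound for semi-reciprocal clustering. Dualities were used by ten Cate and Dalmau \cite{tCD22} to characterize conjunctive queries by examples. The double ring is a directed counterpart, with a different construction, of the quadratic bound of Beaudou, Foucaud, and Naserasr \cite{BFN17} for series-parallel graphs of given odd girth.

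\section{Preliminaries}\label{sec_prelim}

A network $(X,A_X)$, often written $X$, is a finite set with dissimilarities $A_X(x,x')\ge0$ that vanish exactly when $x=x'$. Its smallest positive dissimilarity is $\sep(X)$. A chain is a sequence of nodes, with repetitions allowed, and its links are the consecutive pairs. A loop is a chain that ends where it starts. A method $\H$ assigns to every network an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X\le\delta$.

For a symmetric function $c$ that is positive off the diagonal, the single linkage $\SL(c)(x,x')$ is the minimum, over chains from $x$ to $x'$, of the largest value of $c$ on a link. It is the largest ultrametric bounded by $c$. A map $\phi:X\to Y$ is \emph{reducing} if $A_X(x,x')\ge A_Y(\phi(x),\phi(x'))$ for all $x,x'$. A method is admissible if it satisfies the following two axioms.

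\smallskip\noindent\emph{(A1) Value.} On a network with two nodes, the nodes merge at the larger of the two dissimilarities.

\smallskip\noindent\emph{(A2) Transformation.} If $\phi:X\to Y$ is reducing, then $u_X(x,x')\ge u_Y(\phi(x),\phi(x'))$ for all $x,x'$.

\smallskip A method is \emph{scale preserving} if multiplying $A_X$ by a positive constant multiplies $u_X$ by the same constant.

Matrix powers are taken in the dioid algebra, where $[B\otimes C]_{ij}=\min_l\max(B_{il},C_{lj})$. Following \cite{CMRS16}, for $t,t'\ge1$ set
\begin{align}
u^{t,t'}_X&=\big(\max(A_X^{t},(A_X^T)^{t'})\big)^{|X|-1},\label{eq_tt}\\
u^{\NR}_X&=\max\big(A_X^{|X|-1},(A_X^T)^{|X|-1}\big).\label{eq_nr}
\end{align}
These are admissible methods \cite{CMRS16}. Reciprocal clustering is $\H^\R=\H^{1,1}$, and semi-reciprocal clustering is $\H^{\SR(t)}=\H^{t-1,t-1}$. With a parameter $\gamma>0$, the two grafting methods can be written as $\max(u^\NR,u^\R\,\mathbf 1\{u^\R>\gamma\})$ and $\min(u^\R,\max(\gamma,u^\NR))$. The convex combination of two methods is $\SL(\theta u^1+(1-\theta)u^2)$.

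\begin{theorem}[\cite{CMRS18}]\label{thm_ext}
Every admissible method satisfies $u^\NR_X\le u_X\le u^\R_X$ on every network.
\end{theorem}

For $L\ge2$ we call $\H^{\CY(L)}=\H^{1,L-1}$ \emph{cyclic} clustering. Its clusters at resolution $\delta$ are obtained by merging all nodes of each loop that has at most $L$ links of dissimilarity at most $\delta$. On a loop with $L=t+t'$ links, $\H^{t,t'}$ merges the positions $i$ and $i+t$ for every $i$ modulo $L$. Hence $\H^{t,t'}=\H^{\CY(t+t')}$ whenever $t$ and $t'$ are coprime. Applying this to $(t,t-1)$ gives
\begin{equation}\label{eq_sandwich}
u_X^{\SR(t+1)}\le u_X^{\CY(2t-2)}\le u_X^{\SR(t)}.
\end{equation}

A \emph{motif} $\omega$ is a finite digraph with node set $Z$, positive weights $w(a,b)$ on its arcs, and distinct roots $z_0,z_1$. We require it to be connected when directions are ignored. Its cost at $(x,x')$ is
\begin{equation}
c^\omega_X(x,x')=\min_\phi\ \max_{(a,b)}\ \frac{A_X(\phi(a),\phi(b))}{w(a,b)},
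\end{equation}
where $(a,b)$ ranges over the arcs and $\phi:Z\to X$ sends $z_0,z_1$ to $x,x'$. Let $\Omega$ be a finite set of motifs, always assumed closed under exchanging the roots. It defines a method $\H^\Omega$ by $u^\Omega_X=\SL(\min_{\omega\in\Omega}c^\omega_X)$. We call such methods \emph{finitely represented}; compare \cite{CMS21,MP20}. They are scale preserving and satisfy (A2). The method $\H^{t,t'}$ is represented by the directed cycle with $t+t'$ arcs of unit weight and roots $t$ arcs apart.

Finally, a digraph $G$ and numbers $0<\alpha<\beta$ define a network $G(\alpha,\beta)$. Its dissimilarity is $\alpha$ along the arcs and $\beta$ on all other pairs of distinct nodes. A loop of $G$ is a loop along arcs. A \emph{two-way path} is a path with arcs in both directions.

\section{Finite Axioms of Value}\label{sec_no}

Let $\H$ be admissible and $m\ge2$. Define its truncation $u_X^{[m]}$ as the single linkage of the function
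\begin{equation}
(x,x')\mapsto\min\{u_{X'}(x,x'):\ x,x'\in X'\subseteq X,\ |X'|\le m\}.
\end{equation}
By (A2) we have $u^{[m]}_X\ge u_X$, with equality when $|X|\le m$. The truncation is admissible, because a reducing map sends each subnetwork onto one with no more nodes.

Suppose that the nodes of a digraph $G$ are split into two sides, and that no loop with at most $m$ links meets both. In a subnetwork of $G(\alpha,\beta)$ with at most $m$ nodes, $u^\NR$ then equals $\beta$ between the sides. Theorem~\ref{thm_ext} gives
\begin{equation}\label{eq_trunc}
u^{[m]}=\beta\quad\text{between the two sides of }G(\alpha,\beta).
\end{equation}

\begin{proposition}\label{prop_no}
For every admissible method $\H$ and every $n\ge2$, a different admissible method has the same output on all networks with at most $n$ nodes.
\end{proposition}
\begin{proof}
If $u^{[n]}\ne u$, the truncation is such a method. Assume that $u^{[n]}=u$.

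Let $G$ have nodes $a_0,\dots,a_n$ and, for $i<j$, a node $b_{ij}$ with arcs $a_i\to b_{ij}\to a_j$. Join each $a_i$ to a root $z_0$, and each $b_{ij}$ to a root $z_1$, by its own two-way path with $n$ links. The two resulting stars are the sides of $G$. The arcs between the sides form an acyclic digraph, so a loop that meets both sides passes through a root and has more than $n$ links. By \eqref{eq_trunc}, $u(z_0,z_1)=2$ on $G(1,2)$.

Let $\Omega$ consist of $G$ with unit weights, in both root orders, and put $u'=\SL(\min(u,u^\Omega))$. This method satisfies (A2), and $u'(z_0,z_1)=1$ on $G(1,2)$. A map from $G$ into a network with at most $n$ nodes identifies some $a_i$ and $a_j$. The arcs through $b_{ij}$ then link the images of the two sides in both directions. On such networks we therefore have $u^\Omega\ge u^\R\ge u$, and so $u'=u$. In particular $u'$ satisfies (A1).
\end{proof}

\section{Dioid Algorithms}\label{sec_alg}

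Fix $k\ge3$. An \emph{algorithm of order $k$} is a finite sequence of instructions, each of which produces a real array indexed by the tuples $\bar x=(x_1,\dots,x_k)\in X^k$. The initial arrays are $A_X(x_i,x_j)$. An instruction may
\begin{itemize}
\item apply entrywise, to earlier arrays, any function that is nondecreasing in each argument;
\item permute or repeat the indices of an earlier array; or
\item minimize an earlier array over one index.
\end{itemize}
The algorithm computes $\H$ on $X$ if its last array is $u_X(x_1,x_2)$. We say that $\H$ \emph{has order $k$} if, for every finite collection of networks, some algorithm of order $k$ computes $\H$ on all of them. The algorithm may depend on the collection, and its length is not restricted.

A dioid product is an entrywise maximum followed by a minimization over a third index. Also, the exponent $|X|-1$ in \eqref{eq_tt} and \eqref{eq_nr} can be replaced by any larger one. Hence $\H^{t,t'}$, $\H^\NR$, the grafting methods, and their convex combinations all have order three.

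Order has an axiomatic description. A \emph{$k$-local reduction} from $X$ to $Y$ is a nonempty family $\F$ of reducing maps $f:S\to Y$, with $S\subseteq X$ and $|S|\le k$, that has two properties. It is closed under restriction. Moreover, if $|S|<k$ and $x\in X$, then $f$ extends to a member of $\F$ defined on $S\cup\{x\}$.

\smallskip\noindent\emph{(A2$_k$) Local transformation.} If a member $f$ of a $k$-local reduction from $X$ to $Y$ is defined at $x$ and $x'$, then $u_X(x,x')\ge u_Y(f(x),f(x'))$.

\smallskip The restrictions of a reducing map form a local reduction, so (A2$_k$) implies (A2).

We also need a version with finitely many rounds. For $\bar x\in X^k$ and $\bar y\in Y^k$, write $\bar x\to_0\bar y$ if $A_X(x_i,x_l)\ge A_Y(y_i,y_l)$ for all $i,l$. Write $\bar x\to_{j+1}\bar y$ if $\bar x\to_j\bar y$ and every replacement of one entry of $\bar x$ can be answered by a replacement of the same entry of $\bar y$ so that $\to_j$ holds. By induction, each relation $\to_j$ is transitive. The relations decrease with $j$, and they are constant once two consecutive ones agree. This happens by $j=|X|^k|Y|^k$, and we denote the limit by $\to_\infty$.

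We have $\bar x\to_\infty\bar y$ if and only if a member of some $k$-local reduction sends each $x_i$ to $y_i$. Indeed, the restrictions of the maps $x_i\mapsto y_i$, over all pairs with $\bar x\to_\infty\bar y$, form a $k$-local reduction. The converse follows by induction on $j$.

\begin{proposition}\label{prop_order}
A method has order $k$ if and only if it satisfies (A2$_k$).
\end{proposition}
\begin{proof}
Let $\F$ be a $k$-local reduction from $X$ to $Y$. We show that every array $F$ of an algorithm satisfies $F_X(\bar x)\ge F_Y(f(\bar x))$ whenever $f\in\F$ is defined on $\bar x$. This holds for the initial arrays, and the first two kinds of instruction preserve it. For a minimization over $x_i$, restrict $f$ to the other entries of $\bar x$ and extend it to a minimizer in $X$. Applying the inequality to an algorithm that computes $\H$ on both $X$ and $Y$ gives (A2$_k$).

Conversely, fix $Y$ and $\bar y$. The indicator $I^j_{\bar y}(\bar x)$ of $\bar x\to_j\bar y$ is computed by an algorithm of order $k$. For $j=0$ it is a nondecreasing function of the initial arrays. In the recursion, ``for every node of $X$'' is a minimization over an index, and ``for some node of $Y$'' is an entrywise maximum. Given a finite collection, choose $j$ so that $\to_j$ equals $\to_\infty$ between all its members. Take the maximum of $u_Y(y_1,y_2)I^j_{\bar y}(\bar x)$ over all $Y$ in the collection and all $\bar y$. On a member $X$, this is at most $u_X(x_1,x_2)$ by (A2$_k$), and the choice $\bar y=\bar x$ gives equality.
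\end{proof}

\begin{lemma}\label{lem_chain}
Let a member $f$ of a $k$-local reduction $\F$ be defined at the endpoints of a chain $x_0,\dots,x_l$. Then there is a chain $y_0=f(x_0),y_1,\dots,y_l=f(x_l)$ such that, for each $i<l$, a member of $\F$ sends $x_i,x_{i+1}$ to $y_i,y_{i+1}$.
\end{lemma}
\begin{proof}
Given a member defined on $\{x_i,x_l\}$, extend it to $x_{i+1}$ and then discard $x_i$. This is possible because $k\ge3$.
\end{proof}

In particular, if a symmetric function $c_X$ satisfies the inequality in (A2$_k$), then so does $\SL(c_X)$.

\section{Uniqueness Theorems}\label{sec_unique}

\subsection{Reciprocal and cyclic clustering}\label{sec_cyclic}

Let $C_L$ be the directed cycle on $\mathbb Z/L$, and put $M=(L-1)^2+1$. The \emph{double ring} $D_L$ has nodes $(i,s)$, where $i\in\mathbb Z/M$ and $s\in\{0,1\}$ is the ring. Its arcs are
\begin{equation}\label{eq_ring}
\begin{aligned}
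(i,s)&\to(i+e,s),\qquad e\in\{-(L-1),\dots,-1,1\},\\
(i,0)&\to(i,1),\\
(i,1)&\to(i-(L-1),0).
\end{aligned}
\end{equation}

No loop of $D_L$ with at most $L$ links meets both rings. To see this, add the integer increments in \eqref{eq_ring} along such a loop, which changes ring $c\ge1$ times in each direction. The sum is at most $(L-2c)-c(L-1)\le-1$. It is at least $-(L-1)^2$, because one increment is zero. So the sum is not a multiple of $M$, a contradiction. Consequently, $\H^{\CY(L)}$ satisfies the following two conditions with $\varepsilon=0$.

\smallskip\noindent\emph{(V1)} On $C_L(\alpha,\beta)$ we have $u(0,1)\le\alpha+\varepsilon$.

\smallskip\noindent\emph{(V2)} On $D_L(\alpha,\beta)$ we have $u\ge\beta-\varepsilon$ between the rings.

\begin{theorem}\label{thm_cyclic}
Let $L\ge2$ and $\varepsilon\ge0$. If a method of order three satisfies (V1) and (V2) for all $0<\alpha<\beta$, then on every network
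\begin{equation}
\big|u_X(x,x')-u_X^{\CY(L)}(x,x')\big|\le\varepsilon.
\end{equation}
In particular, $\H^{\CY(L)}$ is the only method of order three that satisfies (V1) and (V2) with $\varepsilon=0$.
\end{theorem}
\begin{proof}
A loop of $X$ with at most $L$ links of dissimilarity at most $\delta$ is the image of a reducing map from $C_L(\delta,\beta)$, for large $\beta$. By (V1) and (A2), $u_X\le\delta+\varepsilon$ on each of its links. The strong triangle inequality gives $u_X\le u_X^{\CY(L)}+\varepsilon$.

For the other inequality, fix $x_0\ne y_0$ and put $\delta=u^{\CY(L)}_X(x_0,y_0)$. Choose $\alpha<\sep(X)$, so that also $\alpha<\delta$. By (V2) and Proposition~\ref{prop_order}, it suffices to find a 3-local reduction from $X$ to $D_L(\alpha,\delta)$ with a member that sends $x_0$ and $y_0$ to different rings.

Let $d(x,x')\in\{0,1,\dots,\infty\}$ be the least number of links in a chain from $x$ to $x'$ whose dissimilarities are all below $\delta$. Let $S_0=\{x:u^{\CY(L)}_X(x_0,x)<\delta\}$, and let $S_1$ be its complement. Then
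\begin{equation}\label{eq_safe}
d(x,y)+d(y,x)\ge L+1\qquad(x\in S_0,\ y\in S_1).
\end{equation}
A \emph{placement} gives each of at most three nodes a ring and an integer height $h$, subject to two rules.
\begin{enumerate}
\item[(i)] If $x,x'$ are in the same ring, then
\[h(x')-h(x)\le\min\big(L-1,\ d(x,x')\big).\]
\item[(ii)] If $x$ is in ring $0$ and $y$ is in ring $1$, then $x\in S_0$, $y\in S_1$, and the number $p=h(y)-h(x)+1$ satisfies
\[1\le p\le L,\qquad L+1-d(y,x)\le p\le d(x,y).\]
\end{enumerate}
Rule (i) is imposed in both orders, and it does not require the two nodes to lie in the same set $S_s$.

Taking heights modulo $M$ turns a placement into a reducing map to $D_L(\alpha,\delta)$. Only pairs with $d=1$ need checking. Under (i), their increment lies between $-(L-1)$ and $1$. Under (ii), $d(x,y)=1$ forces $p=1$, and $d(y,x)=1$ forces $p=L$. These are the last two kinds of arc in \eqref{eq_ring}.

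The two intervals in (ii) intersect, by \eqref{eq_safe} and because distinct nodes have $d\ge1$. So there is a placement of $x_0$ and $y_0$ in different rings. Placements are closed under restriction. It remains to extend a placement of at most two nodes to a new node $z$. If no node is placed, put $z$ anywhere. If one node is placed, give $z$ the same ring and height.

Suppose that $x,x'$ are placed in the same ring with $h(x)\le h(x')$. Put $z$ in that ring at height $\min(h(x'),h(x)+d(x,z))$, which lies between $h(x)$ and $h(x')$. The only inequality in (i) that is not immediate is $h(x')-h(z)\le d(z,x')$. It follows from $h(x')-h(x)\le d(x,z)+d(z,x')$.

Suppose finally that $x,y$ are placed as in (ii). If $z\in S_0$, consider the three intervals
\begin{gather*}
[1,L],\qquad[L+1-d(y,z),\ d(z,y)],\\
[p-d(x,z),\ p+d(z,x)].
\end{gather*}
The first two intersect as above, and the first and third both contain $p$. The last two intersect because
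\[p\le d(x,z)+d(z,y),\qquad L+1-p\le d(y,z)+d(z,x).\]
Pairwise intersecting intervals with integer or infinite endpoints have a common integer $p'$. Put $z$ in ring $0$ at height $h(y)+1-p'$. Rule (ii) holds for $z,y$. Rule (i) holds for $x,z$, since $h(z)-h(x)=p-p'$.

If $z\in S_1$, use instead the intervals $[1,L]$, $[L+1-d(z,x),d(x,z)]$, and $[p-d(z,y),p+d(y,z)]$. They intersect pairwise by the same inequalities. Put $z$ in ring $1$ at height $h(x)-1+p'$, so that $h(z)-h(y)=p'-p$.
\end{proof}

For $L=2$, condition (V1) is part of (A1), and $D_2$ is a directed four-cycle whose two diagonals carry arcs in both directions.

\begin{corollary}
Reciprocal clustering is the only method of order three that satisfies (A1) and does not merge the two diagonals of $D_2(\alpha,\beta)$ below resolution $\beta$, for all $0<\alpha<\beta$.
\end{corollary}

Theorem~\ref{thm_cyclic} covers every $\H^{t,t'}$ with $t$ and $t'$ coprime. It also locates semi-reciprocal clustering to within one unit of its parameter. Suppose that a method of order three agrees with $\H^{\SR(t)}$ on the networks $C_{2t-2}(\alpha,\beta)$ and $D_{2t-2}(\alpha,\beta)$. The first half of the proof, applied to opposite nodes of the cycle, gives $u\le u^{\SR(t)}$. The second half and \eqref{eq_sandwich} give $u\ge u^{\SR(t+1)}$. For the method $\H^{\SR(3)}$ used on the economic data in \cite{CMRS16}, these two patterns have $4$ and $20$ nodes.

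\begin{remark}
An algorithm whose only entrywise operations are minima and maxima commutes with increasing changes of scale. For a method computed by such algorithms, it suffices to check $(\alpha,\beta)=(1,2)$. More generally, the entrywise functions may be fitted to data. Theorem~\ref{thm_cyclic} then says that the largest error on two patterns bounds the error on networks of every size, whatever the length of the algorithm. An extrapolation guarantee of this kind was obtained for shortest paths in \cite{NCDW25}, using a sparsity penalty on a specific architecture.
\end{remark}

\subsection{Semi-reciprocal and finitely represented methods}\label{sec_motif}

We now obtain exact uniqueness for semi-reciprocal clustering at every order. For a motif $\omega$, let $\omega(\delta,\beta)$ be the network on its nodes with dissimilarity $\delta w(a,b)$ on each arc and $\beta$ on all other pairs of distinct nodes.

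\begin{theorem}\label{thm_motif}
Let $\Omega$ be a finite set of motifs with weight set $W$, and let $k\ge3$. There are a finite set $T$, a partition $T=T_0\cup T_1$, and a function $\rho:T\times T\to W\cup\{0\}$ with the following property. Let $T(\alpha,\delta)$ be the network with dissimilarities $\max(\alpha,\delta\rho)$ between distinct nodes. Consider, for all $\alpha,\beta,\delta>0$, the conditions
\begin{enumerate}
\item[(W1)] $u(z_0,z_1)\le\delta+\varepsilon$ on $\omega(\delta,\beta)$, for each $\omega\in\Omega$;
\item[(W2)] $u\ge\delta-\varepsilon$ between $T_0$ and $T_1$ on $T(\alpha,\delta)$.
\end{enumerate}
The method $\H^\Omega$ satisfies them with $\varepsilon=0$. Every method of order $k$ that satisfies them has $|u_X-u^\Omega_X|\le\varepsilon$ on every network.

For $\H^{t,t'}$, with $L=t+t'$, one can take
\begin{equation}\label{eq_size}
\log|T|=O\Big(k^2L^2\tbinom{L+k-1}{k-1}\Big).
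\end{equation}
\end{theorem}
\begin{proof}
Clearly $\H^\Omega$ satisfies (W1). Conversely, a motif of cost $\delta$ at $(x,x')$ gives a reducing map from $\omega(\delta,\beta)$ for large $\beta$. Thus (W1) and (A2) imply $u_X\le u_X^\Omega+\varepsilon$. The rest of the proof constructs $T$.

Call a network $X$ with a partition into sides $S_0,S_1$ \emph{safe} if no motif has cost below $1$ at a pair in $S_0\times S_1$. Let $m$ be the largest number of nodes of a motif in $\Omega$.

\emph{Unfolding.} For each safe network we build a set $U$ recursively. Its elements, called \emph{copies}, are pairs $v=(x,P)$. Here $\pi(v)=x$ is a node of $X$, and $P=P(v)$ is the set of \emph{parents} of $v$. The set $P$ may be any clique of at most $k-1$ earlier copies with $x\notin\pi(P)$. A \emph{clique} is a set in which, of any two copies, one is a parent of the other. A nonempty clique has a newest element, of which all the others are parents. So cliques have at most $k$ elements, and $\pi$ is injective on each.

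Passing repeatedly to the newest parent lists all ancestors of $v$ in order. Since parent sets are cliques,
\begin{equation}\label{eq_between}
\parbox{0.8\linewidth}{a parent $e$ of $v$ is a parent of every ancestor of $v$ that is newer than $e$.}
\end{equation}
Let $\B_j(v)$ be the set of copies reached from $v$ in at most $j$ steps to a parent.

\begin{claim}\label{claim_color}
With $q=\binom{m+k-1}{k-1}$, there is a coloring $\kappa:U\to\{1,\dots,q\}$ that is injective on every $\B_m(v)$.
\end{claim}

To prove the claim, we first recall the argument of \cite{GKRSS18} that $|\B_j(v)|\le\binom{j+r}{r}$ when copies have at most $r$ parents. We use induction on $j+r$. The bound is trivial if $j=0$ or $v$ has no parent. Otherwise let $a$ be the oldest parent of $v$. The copies of $\B_j(v)$ newer than $a$ all have $a$ as a parent, by \eqref{eq_between}. Each has at most $r-1$ parents newer than $a$, so there are at most $\binom{j+r-1}{r-1}$ of them. A path from $v$ to any other copy either passes through $a$ or jumps over $a$ after its first step. By \eqref{eq_between}, its endpoint lies in $\B_{j-1}(a)$, which has at most $\binom{j-1+r}{r}$ elements. Adding the two bounds completes the induction.

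Now give each $v$ the least color unused on $\B_m(v)\setminus\{v\}$. Suppose that $b,b'\in\B_m(v)$ with $b'$ older. A shortest path from $v$ to $b'$ passes through $b$ or jumps over it, so $b'\in\B_m(b)$ by \eqref{eq_between}. Hence $\kappa(b)\ne\kappa(b')$, which proves the claim.

\emph{Labels.} A \emph{piece} of a motif has an interior $I$, a boundary $B$, and a set of arcs. There are two kinds. A single arc is a piece, with empty interior and its two endpoints as boundary. A nonempty connected set $I$ of nodes also gives a piece. Its arcs are those that touch $I$, and $B$ consists of their endpoints outside $I$.

A map $g$ from $B$ into a clique of $U$ \emph{anchors} the piece if $\pi\circ g$ extends to a map $\phi:B\cup I\to X$ such that
\begin{itemize}
\item $A_X(\phi(a),\phi(b))<w(a,b)$ on the arcs of the piece, and
\item each root $z_s\in B\cup I$ is sent into $S_s$.
\end{itemize}
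The \emph{record} of $v$ lists its color, the side of $\pi(v)$, and the colors of its parents. It also lists, for every piece, all maps $\kappa\circ g$ such that $g:B\to\{v\}\cup P(v)$ anchors that piece. Let $\Lambda_0(v)$ be the record of $v$, and let
\[\Lambda_{j+1}(v)=\big(\Lambda_0(v),\ \{\Lambda_j(a):a\in P(v)\}\big).\]
By induction, $\Lambda_{j+1}(v)$ determines $\Lambda_j(v)$.

Let $T$ be the finite set of labels $\Lambda_m(v)$ that occur for safe networks, partitioned according to the recorded side. For distinct labels $\ell,\ell'$, consider all pairs $v,v'$ that carry these labels and in which one copy is a parent of the other. Let $\rho(\ell,\ell')$ be the largest element of $W\cup\{0\}$ that is at most $A_X(\pi(v),\pi(v'))$ for all such pairs, in all safe networks. Put $\rho(\ell,\ell)=0$.

\emph{The lower bound.} Let $x\neq x'$ and $\delta=u^\Omega_X(x,x')$. After dividing the dissimilarities by $\delta$, the network is safe with $S_0=\{y:u^\Omega_X(x,y)<\delta\}$. For each clique $S$ of its unfolding, take the map $\Lambda_m\circ(\pi|_S)^{-1}$. If $\alpha\le\sep(X)$, these maps are reducing from $X$ to $T(\alpha,\delta)$, by the definition of $\rho$. They form a $k$-local reduction, because a clique $S$ with fewer than $k$ elements can be extended by the copy $(y,S)$ for any $y\notin\pi(S)$. One member sends $x$ into $T_0$ and $x'$ into $T_1$. So (W2) and (A2$_k$) give $u_X(x,x')\ge\delta-\varepsilon$.

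\emph{The method $\H^\Omega$ satisfies (W2).} Suppose not. Then some motif has a map $\psi:Z\to T$ with $\psi(z_s)\in T_s$ and $\rho(\psi(a),\psi(b))<w(a,b)$ on every arc. Let $\psi_j(a)$ be the value of $\Lambda_j$ determined by the label $\psi(a)$.

We eliminate the nodes of $Z$ one at a time. When the set $Z'$ remains, the \emph{active} pieces are the arcs inside $Z'$ and the pieces given by the components of $Z\setminus Z'$. With $j=|Z'|$, we maintain the following invariant:
\begin{equation}\label{eq_inv}
\parbox{0.8\linewidth}{each active piece is anchored, in some safe network, by a map $g$ with $\Lambda_j(g(a))=\psi_j(a)$ on its boundary.}
\end{equation}
Different pieces may use different networks. For $Z'=Z$ the invariant follows from the definition of $\rho$. An arc whose endpoints have the same label is anchored at a single copy.

Let $j\ge1$. We claim that some $z\in Z'$ has the following property: in every active piece with $z$ on its boundary, $g(z)$ is the newest copy in $g(B)$. Otherwise each $z\in Z'$ has a node $z^*\in Z'$ such that $g(z)$ is a parent of $g(z^*)$ in some active piece. It follows that, for $1\le i\le j$, \emph{every} copy with $\Lambda_i=\psi_i(z^*)$ has a parent with $\Lambda_{i-1}=\psi_{i-1}(z)$. The map $z\mapsto z^*$ has a cycle of length at most $j$. Following this cycle backwards, from a copy with the label of one of its nodes, we reach a proper ancestor of the same color in at most $j\le m$ steps. This contradicts Claim~\ref{claim_color}.

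Take $z$ as claimed and a copy $v$ with $\Lambda_j(v)=\psi_j(z)$. Consider an active piece with $z$ on its boundary. The copies $g(z)$ and $v$ have the same record. So the piece is also anchored by a map $\tilde g$ into $\{v\}\cup P(v)$ with $\kappa\circ\tilde g=\kappa\circ g$. Since $\Lambda_j(g(z))=\Lambda_j(v)$, and colors are distinct on a clique, we have $\Lambda_{j-1}(\tilde g(a))=\psi_{j-1}(a)$.

The copy $\tilde g(a)$ is determined by the color in $\psi(a)$, so it does not depend on the piece. The interiors of the active pieces are disjoint. Hence the extensions of the maps $\pi\circ\tilde g$ glue together. They anchor the piece given by the new component containing $z$. The other active pieces are unchanged, so \eqref{eq_inv} holds for $Z'\setminus\{z\}$.

When $Z'$ is empty, the whole motif is anchored in one safe network. It then has cost below $1$ at a pair in $S_0\times S_1$, a contradiction.

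\emph{Size.} A label $\Lambda_m(v)$ is determined by $\kappa(v)$ and the records in $\B_m(v)$, of which there is at most one per color. A cycle with $L$ arcs has $O(L^2)$ pieces, each with at most two boundary nodes. So a record takes $O(k\log q+k^2L^2)$ bits. Since $m=L$ and $\log q\le k\log(L+1)$, this gives \eqref{eq_size}.
\end{proof}

\begin{corollary}\label{cor_sr}
For all $t\ge2$ and $k\ge3$ there is a finite digraph $G$ such that $\H^{\SR(t)}$ is the only method of order $k$ that agrees with it on the networks $C_{2t-2}(\alpha,\beta)$ and $G(\alpha,\beta)$, $0<\alpha<\beta$.
\end{corollary}
\begin{proof}
Here $W=\{1\}$. Let the arcs of $G$ be the pairs of distinct labels with $\rho=0$. The proof of Theorem~\ref{thm_motif} uses (W1) only for large $\beta$ and (W2) only for small $\alpha$.
\end{proof}

\section{Limits of Uniqueness}\label{sec_limits}

Let $n\ge2$. An admissible method of order $k$ is \emph{$n$-determined in order $k$} if no other method of order $k$ has the same output on all networks with at most $n$ nodes. Both results of this section rest on the following lemma.

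\begin{lemma}\label{lem_witness}
If $\H$ is $n$-determined in order $k$, then
\begin{equation}\label{eq_witness}
u_X(x,x')=\sup\ u_Y(f(x),f(x')).
\end{equation}
The supremum is over networks $Y$ with $|Y|\le n$ and over members $f$, defined at $x$ and $x'$, of $k$-local reductions from $X$ to $Y$.
\end{lemma}
\begin{proof}
Denote the supremum by $\underline u_X(x,x')$. It is symmetric, and it is at most $u_X(x,x')$ by (A2$_k$). The identity map shows that equality holds when $|X|\le n$. It is positive for $x\ne x'$, as one sees by mapping $X$ onto a two-node network with both dissimilarities equal to $\sep(X)$. Extending $f$ to a third node gives the strong triangle inequality. Transitivity of $\to_\infty$ gives (A2$_k$). Thus $\underline u$ is a method of order $k$ that agrees with $\H$ on networks with at most $n$ nodes, and so $\underline u=u$.
\end{proof}

\subsection{Size of the tests}\label{sec_size}

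\begin{proposition}\label{prop_size}
If $\H^{\CY(L)}$ is $n$-determined in order three, then $n>L^2/16$. If $\H^{\SR(t)}$ is $n$-determined in order three and $t\ge3$, then $n\ge2^{(t-3)/2}$.
\end{proposition}
\begin{proof}
For the first statement put $r=\lfloor L/4\rfloor$. Start with a directed path $s_0\to s_1\to\dots\to s_{2r+1}$, and join each $s_j$ to $s_{j+2}$ by a two-way path with $L+1$ links. For $0\le i\le r$, add a two-way path $v^i_0,\dots,v^i_{L-1}$ with $v^i_0=s_{2i}$, and add the arc $s_{2i+1}\to v^i_{L-1}$. Call this digraph $G$. Its two sides are the components formed by the two-way paths, and they contain $s_0$ and $s_1$ respectively.

A simple loop with at most $L$ links that meets both sides cannot traverse a path with $L+1$ links. So it lies among $s_{2i+1}$ and the nodes $v^i_j$ for a single $i$. But the only simple loop through $s_{2i+1}$ on these nodes has $L+1$ links. Hence $u^{\CY(L)}(s_0,s_1)=2$ on $G(1,2)$.

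Lemma~\ref{lem_witness} gives a network $Y$ with $|Y|\le n$ and a member $f$ of a 3-local reduction with $u_Y(f(s_0),f(s_1))>1$. Extend $f$ successively along the triples $s_j,s_{j+1},s_{j+2}$, and then along all added paths by Lemma~\ref{lem_chain}. This gives a map $G\to Y$ that sends arcs to pairs of dissimilarity at most $1$. It sends the two sides into two different clusters at resolution $1$.

Any two of the $(r+1)^2$ nodes $v^i_j$ with $j\le r$ are joined by a directed path that has at most $L$ links and meets both sides. Indeed, for $j<j'$ the path from $v^i_j$ through $s_{2i+1}$ to $v^i_{j'}$ has $L+1-(j'-j)$ links. For $i<i'$ the path from $v^i_j$ to $v^{i'}_{j'}$ along $s_{2i},\dots,s_{2i'}$ has at most $4r$ links. Identifying two of these nodes would create a loop that merges the two clusters. Therefore $n\ge(r+1)^2>L^2/16$.

For the second statement put $r=t-1$. Consider the $2^{r-2}$ binary sequences $\sigma$ of period $r$ with $\sigma_0=0$ and $\sigma_{r-1}=1$. For each of them take a directed cycle $c_0,\dots,c_{2r-1}$. Join each $c_i$ to the hub $h_{\sigma_i}$ by a two-way path with $2r$ links, where the hubs $h_0,h_1$ are shared by all cycles. The two stars are the sides of this digraph $G$. The only loops with at most $2r$ links that meet both sides are the cycles, and opposite nodes of a cycle lie on the same side. So the clusters of $\H^{\SR(t)}$ on $G(1,2)$ below resolution $2$ are, from resolution $1$ on, the two sides.

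Lemma~\ref{lem_witness} gives a 3-local reduction to some $Y$ with $|Y|\le n$, with a member that sends $h_0,h_1$ into different clusters $K_0,K_1$ at resolution $1$. By (A2$_3$), every member sends nodes of the same side into the same cluster. For each $\sigma$ we can therefore exchange $h_0$ for $c_0$, and then $h_1$ for $c_{r-1}$. We obtain a member that sends $c_0$ to some $a\in K_0$ and $c_{r-1}$ to some $b\in K_1$.

We show that $(a,b)$ determines $\sigma$. All chains below have dissimilarities at most $1$. By Lemma~\ref{lem_chain} there is a chain $b=y_{r-1},y_r,\dots,y_{2r}=a$. Fix one such chain for each pair $(a,b)$ that occurs. For $0<i<r-1$, extend the member to $c_i$, whose image $y$ lies in $K_{\sigma_i}$. Lemma~\ref{lem_chain} gives chains from $a$ to $y$ with $i$ links and from $y$ to $b$ with $r-1-i$ links. So $y$ and $y_{i+r}$ are opposite nodes of a loop with $2r$ links, and $y_{i+r}\in K_{\sigma_i}$. This determines $\sigma_i$, and it follows that $n^2\ge2^{r-2}$.
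\end{proof}

\subsection{Characterization of the determined methods}\label{sec_char}

\begin{theorem}\label{thm_char}
Let $\H$ be an admissible, scale preserving method of order $k\ge3$. Then $\H$ is $n$-determined in order $k$ for some $n$ if and only if it is finitely represented.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm_motif}. Assume that $\H$ is $n$-determined. We first bound the size of the motifs and then the number of their weights.

\begin{claim}\label{claim_type}
We have $u=u^{[m]}$ for some $m$.
\end{claim}

Let $J=n^{2k}$, and define
\[c_X(x,x')=\inf\{u_Y(y_1,y_2):\ |Y|\le n,\ \bar y\to_J\bar x\},\]
where $\bar x$ ranges over the tuples with $x_1=x$ and $x_2=x'$. This function is symmetric. A member of a local reduction that is defined at $x,x'$ extends to all entries of $\bar x$. So, by transitivity, $c$ satisfies the inequality in (A2$_k$).

Next, suppose that $\bar y\to_J\bar x\to_\infty\bar y'$, where $\bar y'$ lies in a network $Y'$ with at most $n$ nodes. Then $\bar y\to_J\bar y'$, and hence $\bar y\to_\infty\bar y'$ by the choice of $J$. Thus $u_Y(y_1,y_2)\ge u_{Y'}(y'_1,y'_2)$. By \eqref{eq_witness}, $c_X\ge u_X$. Equality holds when $|X|\le n$. By Lemma~\ref{lem_chain}, $\SL(c)$ is a method of order $k$, and so $\SL(c)=u$.

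A relation $\bar y\to_j\bar x$ with $|Y|\le n$ remains true in some subnetwork of $X$ with at most $k(kn+1)^j$ nodes. This follows by induction, keeping one answer to each of the $kn$ replacements. Let $m=k(kn+1)^J$. Then $c_X(x,x')$ is at least the minimum of $u_{X'}(x,x')$ over subnetworks with at most $m$ nodes. Therefore $u\ge u^{[m]}$, which proves Claim~\ref{claim_type}.

\begin{claim}\label{claim_weights}
There is a finite set $W\subset(0,\infty)$ with the following property. Let $X$ and $X'$ be networks on the same nodes such that, for every pair and every $w\in W$, $A_X\ge w$ implies $A_{X'}\ge w$. Then $u_X(x,x')\ge1$ implies $u_{X'}(x,x')\ge1$.
\end{claim}

List as $(X_i,x_i,x_i')$, $i\ge1$, all networks with rational dissimilarities and a marked pair with $u_{X_i}(x_i,x_i')\ge1$. Form a network $N_j$ from disjoint copies of $X_1,\dots,X_j$ and two hubs $h_0,h_1$. Join each $x_i$ to $h_0$, and each $x'_i$ to $h_1$, by a two-way path with $m+1$ inner nodes and dissimilarities $1/2$. Give all remaining pairs a dissimilarity $\beta\ge1$ that exceeds those in $X_1,\dots,X_j$.

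We show that $u_{N_j}(h_0,h_1)\ge1$. Let $S_0$ consist of $h_0$, its paths, and the nodes $x\in X_i$ with $u_{X_i}(x_i,x)<1$. Let $S_1$ be the complement. Take a subnetwork $N'$ with at most $m$ nodes, and take $a\in S_0$ and $b\in S_1$ in it. The subnetwork misses an inner node of every path. Split $N'$ into blocks, the components of the relation that one of the two dissimilarities is below $\beta$.

If $a$ and $b$ lie in different blocks, a reducing map to a two-node network gives $u_{N'}(a,b)\ge\beta$. Otherwise their block lies within a single $X_i$ and the two paths attached to it. Map this block to $X_i$ by collapsing each path onto its endpoint $x_i$ or $x_i'$, and send all other blocks to $x_i$. This map is reducing and preserves the sides of $a$ and $b$, so $u_{N'}(a,b)\ge1$. Claim~\ref{claim_type} now gives $u_{N_j}(h_0,h_1)\ge1$.

By Lemma~\ref{lem_witness}, $N_j$ has a $k$-local reduction to a network $Y_j$ with at most $n$ nodes, with a member that sends the hubs to a pair at ultrametric distance above $1-1/(j+2)$. By Theorem~\ref{thm_ext}, $u_{N_j}(h_0,x_i)$ and $u_{N_j}(h_1,x_i')$ are at most $1/2$. Exchange $h_0$ for $x_i$, and then $h_1$ for $x_i'$. By (A2$_k$) and the strong triangle inequality, the distance between the two images is unchanged. Restricting to $X_i$, we obtain for every $i\le j$ a local reduction from $X_i$ to $Y_j$ with a member $f$ such that
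\begin{equation}\label{eq_far}
u_{Y_j}(f(x_i),f(x'_i))>1-1/(j+2).
\end{equation}
Pass to a subsequence along which the $Y_j$ have the same nodes and each dissimilarity converges in $[0,\infty]$. Let $W$ be the set of finite positive limits.

Now let $X,X',x,x'$ be as in the claim. Raising the dissimilarities of $X$ slightly does not lower $u_X$ and does not change their comparisons with $W$. So we may assume that $(X,x,x')=(X_i,x_i,x'_i)$. There are only finitely many families of partial maps, so the same family $\F$ and the same member $f$ occur in \eqref{eq_far} for infinitely many $j$.

Suppose that a member of $\F$ sends $(a,b)$ to a pair $(y,y')$ of distinct nodes. The limit of $A_{Y_j}(y,y')$ is at most $A_X(a,b)$. It is therefore zero or an element of $W$, and in both cases it is at most the positive number $A_{X'}(a,b)$. Hence, for any $\eta\in(0,1)$ and all large $j$ in our subsequence, $\F$ is a local reduction from $X'$ to $Y_j$ scaled by $1-\eta$. Scale preservation and \eqref{eq_far} give $u_{X'}(x,x')\ge1-\eta$. This proves Claim~\ref{claim_weights}.

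To finish, consider each network $Y$ with at most $m$ nodes and each pair $y\ne y'$ with $u_Y(y,y')<1$. Define a weighted digraph on $Y$ with roots $y,y'$. Its arcs are the pairs $(a,b)$ of distinct nodes for which some element of $W$ exceeds $A_Y(a,b)$. The weight of such an arc is the least such element. Only finitely many weighted digraphs arise, up to isomorphism, and each has cost below $1$ at $(y,y')$ in $Y$.

Suppose that one of them has cost below $1$ at $(x,x')$ in a network $X$, through a map $\phi$. Give the distinct nodes of $Y$ the new dissimilarities $\max(\eta,A_X(\phi(a),\phi(b)))$, where $\eta>0$ is below every element of $W$. Call this network $Y'$. Then $A_{Y'}\ge w$ implies $A_Y\ge w$ for each $w\in W$, so $u_{Y'}(y,y')<1$ by Claim~\ref{claim_weights}. Since $\phi:Y'\to X$ is reducing, $u_X(x,x')<1$.

In particular the roots lie in the same component. Otherwise the cost would be zero on every two-node network, against (A1). The other components can be discarded, since mapping each to a point costs nothing. We obtain a finite set $\Omega$ of motifs such that $u^\Omega_X<1$ implies $u_X<1$. The reverse implication follows from Claim~\ref{claim_type}. Both methods are scale preserving, so $u=u^\Omega$.
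\end{proof}

\begin{remark}
Claim~\ref{claim_type} does not use scale preservation. By \eqref{eq_trunc}, a determined method therefore merges nothing below $\beta$ on $C_L(\alpha,\beta)$ once $L$ is large. For suitable $\alpha$ and $\beta$, this fails for nonreciprocal clustering, for both grafting methods, and for every convex combination of $\H^\R$ and $\H^\NR$ other than $\H^\R$. None of these is determined by networks of bounded size, whereas every $\H^{t,t'}$ is.
\end{remark}

\begin{remark}
Changing each dissimilarity by at most $\varepsilon$ changes $u^\Omega$ by at most $\varepsilon/\min W$. Thus, of the two properties proposed at the end of \cite{CMRS16}, scale preservation already implies this form of stability for every method that is determined by networks of bounded size.
\end{remark}

\section{Conclusion}\label{sec_concl}

No finite extension of the axiom of value identifies an admissible method for asymmetric networks. Once computability in the dioid algebra is added as an axiom, finite extensions identify reciprocal, cyclic, and semi-reciprocal clustering. Among scale preserving dioid methods, they identify exactly the finitely represented ones. For matrix algorithms, the smallest tests have $\Theta(L^2)$ nodes for cyclic clustering. For semi-reciprocal clustering they have between $2^{\Omega(t)}$ and $2^{O(t^4)}$ nodes, and we have not closed this gap. Our uniqueness theorems use the monotonicity of the entrywise operations. Whether they survive when an admissible method may be computed with arbitrary entrywise operations is a question for future work.

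\end{document}
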